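# On the field of definition of partition functions: Rigidity and exact learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a partition function can be written down over the field generated by its values. For multiplicity automata this is always possible, and exact learning algorithms depend on it. We show that it fails for an integer-valued partition function on four vertices, even if tensor networks of any dimension are allowed as descriptions. In general, a description exists exactly when a certain Galois embedding problem is solvable. Every finite embedding problem occurs, and deciding whether a rational description exists is NP-hard.

Labai and Makowsky studied the exact learning of rigid partition functions in the Blum–Shub–Smale model and left the non-rigid case open. Rigid targets have no obstruction. With one nontrivial automorphism, learning a tensor network description in that model becomes impossible, whatever the running time. In the Turing model, learning a rational description that is promised to exist is as hard as factoring.

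## 1 Introduction

A *weighted graph* $H=H(\alpha,\beta)$ consists of a set $V$ of $q$ vertices, vertex weights $\alpha:V\to\mathbb C$, and a symmetric matrix $\beta\in\mathbb C^{V\times V}$. Its *partition function* is

$$\hom(G,H)=\sum_{\phi:V(G)\to V}\ \prod_{u\in V(G)}\alpha(\phi(u))\prod_{uv\in E(G)}\beta(\phi(u),\phi(v)).$$

Graphs $G$ may have loops and parallel edges. We always take $H$ to be *reduced*: no vertex weight is zero and no two rows of $\beta$ are equal. Merging twins and deleting vertices of weight zero achieves this without changing the function. We call $H$ *rigid* if its group $\operatorname{Aut}(H)$ of weight-preserving permutations is trivial.

The values of a partition function can lie in a smaller field than its weights. In this paper we determine when the function has a description over that smaller field, and what this means for learning.

### 1.1 Exact learning over a field

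In Angluin's model [1], a learner asks for values of a target function and proposes hypotheses. The teacher accepts a hypothesis or returns a counterexample. Running time is measured against the size of the target and of the largest counterexample.

For multiplicity automata, the hypothesis is computed from the Hankel matrix by linear algebra [3], so it is defined over the field of values. There are also efficient learners over $\mathbb Z$ [4] and over number rings [2]. In the latter case an arithmetic obstruction appears, but one additional state removes it.

Labai and Makowsky [12] introduced exact learning for partition functions with values in $\mathbb Z$, $\mathbb Q$ or $\mathbb R$. Their learner is a Blum–Shub–Smale (BSS) machine, or a Turing machine when the values are rational. They treat rigid targets, and describe this restriction as technical.

A BSS machine only performs field operations and comparisons. Every number it outputs lies in the field generated by its finitely many constants and the teacher's answers. So it can succeed only if a correct hypothesis exists over that field.

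### 1.2 Languages for hypotheses

We use three languages over a ring $R\subseteq\mathbb C$, each more general than the previous one.

1. A *weighted graph* with weights in $R$.
2. An *algebra model* of dimension $n$. This is a commutative unital $R$-algebra $A$ with a basis $e_1,\dots,e_n$, a linear map $\varepsilon:A\to R$, and a symmetric tensor $B=\sum B_{ij}\,e_i\otimes e_j$.
3. An *edge model*, or tensor network, of dimension $n$. This is a symmetric matrix $B\in R^{n\times n}$ together with symmetric functions $h_d:[n]^d\to R$ for $d\ge0$.

The value of an edge model on $G$ is a sum over all colorings of the half-edges of $G$ by $[n]$. Each term is the product of an entry of $B$ for every edge and a value of $h_d$ for every vertex of degree $d$. An algebra model is evaluated as the edge model with $h_d(i_1,\dots,i_d)=\varepsilon(e_{i_1}\cdots e_{i_d})$, and its values do not depend on the basis. A weighted graph is the algebra model with $A=R^V$, $\varepsilon(x)=\sum_v\alpha(v)x(v)$ and $B=\beta$.

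The first language is too narrow for a BSS machine even on rigid targets. For a prime $p$, take $\alpha=(1,1)$ and $\beta=\operatorname{diag}(p+\sqrt p,\,p-\sqrt p)$. All values are integers, and the star with $k$ edges has value $(p+\sqrt p)^k+(p-\sqrt p)^k$. So every weighted graph with this partition function has a vertex of weighted degree $p+\sqrt p$. A finitely generated field contains $\sqrt p$ for only finitely many $p$.

The main theorem of [12], which we do not use, therefore needs either root extraction or a wider language. In this example an algebra model on $\mathbb Q(\sqrt p)$, viewed as a $\mathbb Q$-algebra, suffices.

Our positive results produce algebra models. Our negative results apply to every *admissible* format, meaning a finite description of an edge model from which the machine can compute $B$, $h_2$ and $h_4$ in polynomial time. In the Turing model, the *size* of a target is the bit length of its shortest algebra model over $\mathbb Q$.

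### 1.3 A weighted four-cycle

For integers $a,b\ge2$, let $H_{a,b}$ have the vertices $(s,t)\in\{\pm1\}^2$ and the weights

$$\alpha(s,t)=a+s\sqrt a,\qquad \beta\big((s,t),(s',t')\big)=\begin{cases}tt'\sqrt b&\text{if } s\ne s',\\ 0&\text{if } s=s'.\end{cases}$$

It is reduced, its vertex weights are positive, and its only nontrivial automorphism is $(s,t)\mapsto(s,-t)$. Write $f_{a,b}$ for its partition function.

Summing over the two coordinates separately shows that $f_{a,b}$ vanishes on a connected graph $G$ unless $G$ is bipartite with all degrees even. In that case $|E(G)|$ is even, and if the sides have sizes $k$ and $l$, then

$$f_{a,b}(G)=2^{k+l}\,b^{|E(G)|/2}\Big[(a+\sqrt a)^k(a-\sqrt a)^l+(a+\sqrt a)^l(a-\sqrt a)^k\Big].\tag{1}$$

Thus $f_{a,b}$ is integer-valued and computable in polynomial time. We will see that it has a model over a field $K$ exactly when

$$x^2-ay^2=b\tag{2}$$

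is solvable in $K$. In particular, $f_{2,3}$ has no rational model of any dimension.

### 1.4 Main results

Let $f=\hom(-,H)$ take its values in a field $K\subseteq\mathbb C$, and let $L$ be generated over $K$ by the weights. We check in Section 2 that $L/K$ is a finite Galois extension. A permutation $\tau$ of $V$ *realizes* $\sigma\in\operatorname{Gal}(L/K)$ if, for all $u,v\in V$,

$$\alpha(\tau v)=\sigma\alpha(v)\quad\text{and}\quad\beta(\tau u,\tau v)=\sigma\beta(u,v).$$

The permutations that realize some $\sigma$ form a group $N(H)$, and there is an exact sequence

$$1\to\operatorname{Aut}(H)\to N(H)\to\operatorname{Gal}(L/K)\to1.\tag{3}$$

Write $\Gamma_K=\operatorname{Gal}(\overline K/K)$.

**Theorem 1.** *The following are equivalent.*

- (i) *$f$ has an edge model over $K$, of any dimension.*
- (ii) *$f$ has an algebra model over $K$ of dimension $q$.*
- (iii) *The restriction map $\Gamma_K\to\operatorname{Gal}(L/K)$ lifts to a continuous homomorphism $\Gamma_K\to N(H)$.*

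Condition (iii) is a Galois embedding problem, in the weak sense that the lift need not be surjective. It always holds for rigid $H$. The next theorem shows that rigidity also affects learnability.

**Theorem 2.**

- (a) *A BSS machine without constants learns every rigid partition function with real weights, using algebra models as hypotheses. Its number of steps is bounded in terms of $q$. For rational values and fixed $q$, it runs in polynomial time in the Turing model.*
- (b) *No BSS machine learns all the functions $f_{a,b}$ in an admissible format, whatever its constants and running time.*
- (c) *Suppose a polynomial-time Turing machine learns those $f_{a,b}$ that have a rational model. Suppose its hypotheses are rational, admissible, and of dimension polynomial in the size of the target. Then products of two distinct odd primes can be factored in randomized polynomial time.*

Part (b) answers the non-rigid question of [12] negatively, in the machine model of that paper. The difficulty in (b) and (c) lies entirely in stating the hypothesis. By (1), two value queries reveal $a$ and $b$, so a learner that may write square roots has no trouble with this family.

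**Theorem 3.**

- (a) *Let $L/K$ be a finite Galois extension. Every surjection from a finite group onto $\operatorname{Gal}(L/K)$ occurs in (3) for some $K$-valued partition function.*
- (b) *It is NP-hard to decide whether an integer-valued partition function, given by nonnegative weights in $\mathbb Z[\sqrt2,\sqrt5]$, has a model over $\mathbb Q$.*

Over $\mathbb Z$, even rigidity does not help.

**Proposition 4.** *Some rigid weighted graph with three vertices and rational weights has an integer-valued partition function with no edge model over $\mathbb Z$.*

For edge models with $B=I$, real-valued parameters without a real model are well known [8], and Szegedy [18] and Regts [15] determined when one exists. That obstruction is a positivity condition. For real weighted graphs it disappears once $B$ is arbitrary.

The gap between a field of invariants and a field of definition is classical in arithmetic geometry. Condition (iii) follows the pattern of the criteria for covers in Dèbes and Douai [7]. Meir [13] developed a descent theory for forms of a fixed algebraic structure. A learner is not confined to forms of $H$, since any model with the right values is accepted. The main work in Theorem 1 is to show that this freedom gains nothing.

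**Organization.** Section 2 collects background. We prove Theorem 1 in Section 3, Theorem 2 in Section 4, and Theorem 3 in Section 5. Section 6 lists open problems. Appendix A contains the remaining proofs. It also shows that the bound on the dimension in Theorem 2(c) is necessary.

## 2 Preliminaries

### 2.1 Labeled graphs

For a graph $F$ with one labeled vertex, let $\widehat F(v)$ be the sum defining $\hom(F,H)$, restricted to maps that send the labeled vertex to $v$, and with the weight of that vertex omitted. The product $F_1F_2$ identifies the labeled vertices. As in [9],

$$\widehat{F_1F_2}=\widehat F_1\widehat F_2,\qquad f(F)=\varepsilon(\widehat F).$$

**Theorem 5** (Cai and Govorov [5, Theorem 3.1 and Corollary 3.2], extending results of Lovász). *Reduced weighted graphs with the same partition function are isomorphic. If $\widehat F(u)=\widehat F(v)$ for all $F$, then an automorphism of $H$ maps $u$ to $v$.*

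We also use *interpolation* in the following form. If a set of functions separates $k$ points, then the products of at most $k-1$ of them, including the empty product, span all functions on those points.

### 2.2 Galois conjugates

Suppose $f$ is $K$-valued and $\sigma\in\operatorname{Aut}(\mathbb C/K)$. Applying $\sigma$ to the weights gives a reduced weighted graph with the same partition function. By Theorem 5, it is isomorphic to $H$. Hence $\sigma$ permutes the finite set of weights, so $L/K$ is finite Galois, and every element of $\operatorname{Gal}(L/K)$ is realized. A permutation realizes at most one element, because the weights generate $L$. This proves (3).

Conversely, if the weights lie in a finite Galois extension $L/K$ and every element of its group is realized, then $f$ is $K$-valued.

### 2.3 Orbits

Let $GL_n$ act on a space of tensors over $\overline K$. The closure of each orbit contains exactly one closed orbit. Two points have the same closed orbit in this sense if all polynomial invariants agree on them. By the first fundamental theorem of invariant theory, these invariants are spanned by complete contractions.

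**Theorem 6** (Kempf [11, Section 4]). *Let $K$ be perfect, let $x$ be a $K$-point of such a space, and let $S$ be a closed invariant subset defined over $K$. If $S$ meets the orbit closure of $x$, then $\lim_{t\to0}\lambda(t)x$ exists and lies in $S$ for some one-parameter subgroup $\lambda$ defined over $K$. In particular, $S$ has a $K$-point.*

## 3 Models over the field of values

In Theorem 1, (ii) implies (i) by definition. We prove the other two implications.

### 3.1 From a lift to a model: proof that (iii) implies (ii)

Let $\sigma\mapsto\tau_\sigma$ be a lift, and put

$$A=\{x\in\overline K^{V}: x(\tau_\sigma v)=\sigma x(v)\text{ for all }\sigma\in\Gamma_K,\ v\in V\}.$$

This is the ring of invariants of a continuous semilinear action. By Galois descent, $A\otimes_K\overline K=\overline K^V$. Since $\tau_\sigma$ realizes $\sigma$, we have $\varepsilon(A)\subseteq K$. For the same reason $\beta$ is invariant, so it lies in $A\otimes_KA$. Thus $(A,\varepsilon,\beta)$ is an algebra model of $f$ over $K$ of dimension $q$. ∎

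### 3.2 From a model to a lift: proof that (i) implies (iii)

The plan is to degenerate the given model, over $K$, to one from which the vertices of $H$ can be read.

Let $W\subseteq\overline K^V$ be the column space of $\beta$. Its elements separate the vertices, and $\beta$ is a nondegenerate element of $W\otimes W$. If $W=0$, then $q\le1$ and (iii) is trivial, so assume $W\ne0$. Define multilinear forms on $W$ by

$$g_d(w_1,\dots,w_d)=\varepsilon(w_1\cdots w_d).$$

Take an edge model of $f$ over $K$. After padding with zeros, its dimension $n$ is at least $\dim W$. Put $U=\overline K^n$. Regard $B$ as an element of $U\otimes U$ and $h_d$ as a multilinear form on $U$, and let

$$x=(B,h_0,\dots,h_{2q}).$$

For linear maps $\iota:W\to U$ and $\rho:U\to W$ with $\rho\iota=\mathrm{id}$, define a point of the same space:

$$x(\iota,\rho)=\big((\iota\otimes\iota)\beta,\ (g_d\circ\rho^{\otimes d})_{d\le2q}\big).$$

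The group $GL(U)$ is transitive on such pairs, so these points form a single orbit $\mathcal O$.

**Lemma 7.** *The orbit $\mathcal O$ is closed.*

The proof is in Appendix A.1. Regts [15] has a closedness result of this kind for the orthogonal group.

The complete contractions of a point are its values on graphs of maximum degree at most $2q$. For both $x$ and $x(\iota,\rho)$, these are the values of $f$. Hence $\mathcal O$ is the unique closed orbit in the orbit closure of $x$. It is therefore stable under $\Gamma_K$, and so defined over $K$. By Theorem 6, it contains a $K$-point $x(\iota,\rho)$.

The space $\iota(W)$ is the column space of the matrix of this point, so it has a basis over $K$. Pull this basis back to a basis $w_1,\dots,w_r$ of $W$, and put

$$p_v=(w_1(v),\dots,w_r(v))\in\overline K^r.$$

These $q$ points are distinct. Since $x(\iota,\rho)$ is a $K$-point, we have:

- $\beta(u,v)=p_u^{T}Cp_v$ for a matrix $C$ over $K$;
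- $\sum_v\alpha(v)P(p_v)\in K$ for every monomial $P$ of degree at most $2q$.

For $\sigma\in\Gamma_K$, the second statement gives

$$\sum_v\sigma(\alpha(v))\,P(\sigma p_v)=\sum_v\alpha(v)\,P(p_v).$$

At most $2q$ points occur here, and all $\alpha(v)$ are nonzero. By interpolation, there is a permutation $\tau_\sigma$ with $\sigma p_v=p_{\tau_\sigma v}$ and $\sigma\alpha(v)=\alpha(\tau_\sigma v)$. The first statement now shows that $\tau_\sigma$ realizes $\sigma$. The map $\sigma\mapsto\tau_\sigma$ is the Galois action on a finite set of algebraic points, so it is a continuous homomorphism. ∎

### 3.3 Two consequences

**Corollary 8.** *If $|\operatorname{Aut}(H)|$ and $[L:K]$ are coprime, then $f$ has an algebra model over $K$. This holds whenever $q\le3$, so four vertices are needed for a counterexample.*

*Proof.* The sequence (3) splits by the Schur–Zassenhaus theorem. If $q\le3$, the product of the two numbers is $|N(H)|$, which divides $6$. ∎

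**Corollary 9.** *Every rational-valued partition function on $q$ vertices has an algebra model of dimension $q$ over a cyclotomic field.*

*Proof.* Let $K$ be generated by all roots of unity. Then $\Gamma_K$ has cohomological dimension at most one, so it is projective [17, II.3.3 and I.5.9], and (iii) holds. The finitely many coefficients of the resulting model lie in one cyclotomic field. ∎

## 4 Learnability and its limits

### 4.1 Rigid targets: proof of Theorem 2(a)

The learner uses the graph algebra of [9, 12] itself as its hypothesis, without splitting it into idempotents. Fix an effective enumeration $F_1,F_2,\dots$ of the $1$-labeled graphs. Let $F\sim F'$ be the disjoint union of $F$ and $F'$ with an added edge between the labeled vertices.

> **Algorithm 1.** For $m=1,2,\dots$:
>
> 1. Find a set $I$ indexing a row basis of $(f(F_iF_j))_{i,j\le m}$. Let $M$ be the principal submatrix on $I$, which is invertible by symmetry.
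> 2. On a basis $(e_i)_{i\in I}$, give $e_ie_j$ the coordinates $M^{-1}(f(F_iF_jF_k))_{k\in I}$.
> 3. Put $\varepsilon(e_i)=f(F_i)$ and $B=M^{-1}\,(f(F_i\sim F_j))_{i,j\in I}\,M^{-1}$.
> 4. If the product is associative and has a unit, propose this model. Stop if it is accepted.

Suppose $\widehat F_1,\dots,\widehat F_m$ span $\mathbb R^V$. The form $\varepsilon(xy)$ is nondegenerate, so $(\widehat F_i)_{i\in I}$ is a basis with Gram matrix $M$. Steps 2 and 3 then express the pointwise product, $\varepsilon$ and $\beta$ in this basis, and the hypothesis is correct.

It remains to bound $m$. For fixed $q$ and $u\neq v$, the differences $\widehat F(u)-\widehat F(v)$ are polynomials in the weights. By Hilbert's basis theorem, finitely many of them generate the same ideal as all of them. By Theorem 5, one finite set of labeled graphs therefore separates the vertices of every rigid $H$ on $q$ vertices. Products of at most $q-1$ of these graphs span $\mathbb R^V$.

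So the number of queries and arithmetic operations is bounded in terms of $q$. For fixed $q$ and rational values, all numbers involved have bit length polynomial in the size of the target. ∎

### 4.2 From a model to a point on a conic

For the lower bounds we need an efficient version of Theorem 1 for $H_{a,b}$. For a nonempty word $w\in\{0,1\}^k$, the *necklace* $G_w$ is a cycle of length $k$ in which every position with letter $1$ is joined to its own new vertex by a double edge. Given an edge model, put

$$M_0=Bh_2,\qquad M_1=BS,\qquad\text{where } S_{ij}=\sum_{k,l}h_4(i,j,k,l)\,(Bh_2B)_{kl}.$$

Its value on $G_w$ is $\operatorname{tr}(M_{w_1}\cdots M_{w_k})$.

**Lemma 10.** *Let $K\subseteq\mathbb C$ be a field.*

- (a) *A solution of (2) in $K$ gives an explicit algebra model of $f_{a,b}$ over $K$ of dimension four.*
- (b) *If an edge model over $K$ agrees with $f_{a,b}$ on all necklaces, then (2) is solvable in $K$. For $K=\mathbb Q$, a solution can be computed from $M_0,M_1$ in polynomial time.*

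*Proof.* (a) Choose $\zeta_{1},\zeta_{-1}$ with $\zeta_s^2=x+sy\sqrt a$ and $\zeta_1\zeta_{-1}=\sqrt b$. Define $r(s,t)=s\sqrt a$ and $z(s,t)=t\zeta_s$. Then $1,r,z,rz$ is a basis of $\mathbb C^V$, and

$$r^2=a,\qquad z^2=x+yr,\qquad \beta=\tfrac12\big(z\otimes z-a^{-1}\,rz\otimes rz\big),$$

$$\varepsilon(1)=\varepsilon(r)=4a,\qquad\varepsilon(z)=\varepsilon(rz)=0.$$

All coefficients lie in $K$.

(b) If $a$ is a square in $K$, solve $x-y\sqrt a=1$ and $x+y\sqrt a=b$. Assume now that it is not.

First take the model $H_{a,b}$ itself. With $\Delta=\operatorname{diag}(s)$, we have

$$M_0=\beta\,(a+\sqrt a\,\Delta),\qquad M_1=2b(a^2-a)\,\beta.$$

Also $\beta\Delta=-\Delta\beta$ and $\beta^2=4bE$, where $E$ is the rank-two projection onto the functions odd in $t$. Define

$$Y=\frac{M_1}{4b(a^2-a)},\qquad X=\frac{Y(M_0-2aY)}{2b}.\tag{4}$$

Then $Y=\beta/2$ and $X=\sqrt a\,E\Delta$. Consequently

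$$X^2=aE,\quad Y^2=bE,\quad XY=-YX,\quad \operatorname{tr}X=\operatorname{tr}Y=\operatorname{tr}XY=0.\tag{5}$$

Now let $M_0',M_1'$ come from the given model, of dimension $n$, and define $X',Y'$ by (4). Agreement on necklaces means that every noncommutative polynomial without constant term has the same trace at $(M_0',M_1')$ as at $(M_0,M_1)$.

In particular, $\operatorname{tr}(Y'^{2k})=2b^k$ for $k\ge1$, so $Y'^2$ has characteristic polynomial $T^{n-2}(T-b)^2$. Choose $e\in\mathbb Q[T]$ with $e\equiv0 \bmod T^n$ and $e\equiv1\bmod(T-b)^2$. Then $E'=e(Y'^2)$ is a projection of rank two, and $e(Y^2)=E$.

Consider $X''=E'X'E'$ and $Y''=E'Y'E'$ as operators on the plane $E'K^n$. Comparing traces with (5) gives

$$\operatorname{tr}X''=\operatorname{tr}Y''=\operatorname{tr}X''Y''=0,\qquad \operatorname{tr}X''^2=2a,\qquad\operatorname{tr}Y''^2=2b.$$

Traceless $2\times2$ matrices satisfy $PQ+QP=\operatorname{tr}(PQ)I$. Hence $X''^2=a$, $Y''^2=b$ and $X''Y''=-Y''X''$.

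Take $u\ne0$ in the plane. Since $a$ is not a square, $u$ and $X''u$ form a basis. Write $Y''u=xu+yX''u$. Then

$$bu=Y''^2u=xY''u-yX''Y''u=(x^2-ay^2)u.$$

Over $\mathbb Q$, every step is polynomial-time linear algebra. ∎

### 4.3 The BSS model: proof of Theorem 2(b)

Let $K$ be the field generated by the constants of the machine. By a theorem of Cassels [6], a finitely generated field of characteristic zero embeds in $\mathbb Q_p$ for infinitely many primes $p$. Fix an odd such $p$. Let $a\ge2$ be a quadratic nonresidue modulo $p$, and let $b=p$.

Every nonzero value of $x^2-ay^2$ over $\mathbb Q_p$ has even valuation, so (2) has no solution in $K$. On the target $f_{a,b}$, the teacher supplies only integers and graphs. Hence $B$, $h_2$ and $h_4$ have entries in $K$ for every hypothesis. These are the only tensors used in the proof of Lemma 10(b), so no hypothesis is correct. ∎

### 4.4 The Turing model: proof of Theorem 2(c)

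We use Rabin's reduction of factoring to modular square roots [14]. Rónyai [16] applied it to quaternion algebras under the generalized Riemann hypothesis. A pigeonhole argument lets us avoid that hypothesis.

**Simulating the teacher.** Given $a$ and $b$, we answer value queries by (1).

Suppose the learner proposes or outputs a hypothesis of dimension $n$. Its values on necklaces are computed by a multiplicity automaton with $n^2$ states. The values of the target are computed by a rational automaton with four states. Indeed, $M_0=2aY+2YX$ and $M_1=4b(a^2-a)Y$ lie in the $\mathbb Q$-algebra with basis $E,X,Y,XY$ and unit $E$. Its products and traces are given by (5) and $\operatorname{tr}E=2$.

The equivalence test for multiplicity automata [19] runs in polynomial time. It either finds a distinguishing necklace of length $O(n^2)$ or shows that none exists. In the first case we return the necklace as a counterexample. In the second we stop and solve (2) by Lemma 10(b).

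Suppose $a,b$ are squarefree and coprime and (2) has a rational solution. By Holzer's theorem [10], the equation $x^2=ay^2+bz^2$ has a nonzero integer solution with all entries at most $\sqrt{ab}$ in absolute value. Here $z\neq0$, since $a$ is not a square. By Lemma 10(a), the target has size $O(\log ab)$. The dimensions and the counterexamples are then polynomial in $\log ab$, and so is the time the simulation takes to solve (2).

**Finding solvable conics.** Let $m=p_1p_2$ be the number to be factored. Call $a$ *good* if $a=\ell_1\ell_2$, where:

- $\ell_1,\ell_2<\sqrt m$ are distinct primes congruent to $5$ modulo $8$ and not dividing $m$;
- $\left(\frac{\ell_1}{p_j}\right)=\left(\frac{\ell_2}{p_j}\right)$ for $j=1,2$.

There are $\Omega(\sqrt m/\log m)$ primes as in the first condition. They fall into four classes according to their two Legendre symbols. So there are $\Omega(m/\log^2m)$ good numbers, each of them a square modulo $m$.

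Let $a$ be good. Quadratic reciprocity gives $\left(\frac m{\ell_1}\right)=\left(\frac m{\ell_2}\right)$, and we have $\left(\frac2{\ell_i}\right)=-1$. Hence one $b\in\{m,2m\}$ is a square modulo $a$. Also $a$ is a square modulo this $b$. By Legendre's theorem on ternary quadratic forms, (2) has a rational solution.

**Factoring.** Choose $r\in(\mathbb Z/m)^\times$ uniformly and put $a=r^2\bmod m$. With probability $\Omega(1/\log^2m)$, the number $a$ is good. Run the simulation for both values of $b$, under the polynomial time limit established above.

For good $a$, we obtain integers with $x^2-ay^2=bz^2$ and $\gcd(x,y,z)=1$. If $p_j$ divided $y$, it would divide $x$, and then $z$, because $b$ is squarefree. So $r'=x/y$ is a square root of $a$ modulo $m$.

The simulation depends on $r$ only through $a$. Given $a$, the root $r$ is uniform among four possibilities, so $\gcd(r-r',m)$ is a proper factor with probability $1/2$. Repeating $O(\log^2m)$ times completes the proof. ∎

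## 5 Which obstructions occur

Both parts of Theorem 3 come from one construction. A *diagram* consists of finite groups $D_0,\dots,D_k$, with $D_0=\operatorname{Gal}(L/K)$, and some homomorphisms $\varphi:D_i\to D_j$ with $i\ne j$, at most one for each pair $\{i,j\}$. A tuple $(x_i)\in\prod D_i$ is *compatible* if $\varphi(x_i)=x_j$ for each of these homomorphisms. Let $N$ be the group of compatible tuples.

**Lemma 11.** *If $N\to D_0$ is surjective, there is a reduced $H$ on $2\sum_i|D_i|$ vertices with a $K$-valued partition function, such that $N(H)\cong N$ compatibly with the maps to $D_0$.*

*Proof.* The vertex set is the disjoint union of the *layers* $D_i\times\{0\}$ and $D_i\times\{1\}$. Write $L=K(\theta)$ with $\theta\ne0$, and put $\alpha(g,0)=g\theta$ for $g\in D_0$. Give each other layer its own constant positive integer weight, different from the conjugates of $\theta$.

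Choose bijections $c_i:D_i\to\{1,\dots,|D_i|\}$. The nonzero edge weights are, up to symmetry,

$$\beta\big((g,0),(h,1)\big)=c_i(g^{-1}h)\ \text{ for } g,h\in D_i,\qquad \beta\big((g,0),(\varphi(g),0)\big)=1\ \text{ for each }\varphi.$$

The row of a vertex in $D_i\times\{1\}$ is supported exactly on $D_i\times\{0\}$. The vertices in $D_i\times\{0\}$ are the only ones with neighbors in $D_i\times\{1\}$. So rows from different layers differ. Rows within a layer differ because $c_i$ is injective. Thus $H$ is reduced.

Suppose $\tau$ realizes $\sigma$. The vertex weights force $\tau$ to preserve every layer. Let $\tau_0,\tau_1$ be its actions on the two layers of $D_i$. Then $\tau_0(g)^{-1}\tau_1(h)=g^{-1}h$ for all $g,h$, so both are left multiplication by one element $x_i$. The edges belonging to $\varphi:D_i\to D_j$ are preserved exactly when $\varphi(x_i)=x_j$. The condition on $\alpha$ says that $x_0=\sigma$.

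Conversely, every compatible tuple realizes its entry $x_0$. The partition function is $K$-valued by Section 2.2. ∎

Theorem 3(a) is the case of a single surjection $D_1\to D_0$.

### 5.1 Encoding three-colorings: proof of Theorem 3(b)

Let $L=\mathbb Q(\sqrt2,\sqrt5)$ and $\theta=4+\sqrt2+\sqrt5$. Let $Q_8$ be the quaternion group. Identify both $D_0=\operatorname{Gal}(L/\mathbb Q)$ and $Q_8/\{\pm1\}$ with $\mathbb F_2^2$, and write $\bar g$ for the image of $g\in Q_8$. The group

$$D=(Q_8\times Q_8)/\langle(-1,-1)\rangle$$

has order $32$ and exponent $4$. Two of its elements $[g,h]$ and $[g',h']$ commute exactly when

$$\det(\bar g,\bar g')=\det(\bar h,\bar h').\tag{6}$$

Let $J$ be a simple graph without isolated vertices. Take a group $D_v=\mathbb F_2$ for each vertex $v$ of $J$. For each edge $e=uv$, take a copy $D_e$ of $D$ with the three homomorphisms

$$[g,h]\mapsto\bar g\in D_0,\qquad[g,h]\mapsto\bar h_1\in D_u,\qquad[g,h]\mapsto\bar h_2\in D_v.$$

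Every $\bar g\in D_0$ extends to a compatible tuple, with $x_v=0$ and $x_e=[g,1]$. Lemma 11 produces a weighted graph $H$ in polynomial time. Its weights are nonnegative algebraic integers and its values are rational, so its values are integers. By Theorem 1, it suffices to show that a lift $\Gamma_{\mathbb Q}\to N$ exists exactly when $J$ is $3$-colorable.

*From a coloring to a lift.* Use the three nonzero linear maps $D_0\to\mathbb F_2$ as colors, and let $\chi_v$ be the color of $v$. For an edge $e=uv$, the map $(\chi_u,\chi_v)$ is an automorphism of $\mathbb F_2^2$. It is induced by an automorphism $\psi$ of $Q_8$. The homomorphism $g\mapsto[g,\psi(g)]$ kills $-1$, so it defines a homomorphism $D_0\to D_e$. Together with the $\chi_v$, these maps form a section of $N\to D_0$, which gives a lift.

*From a lift to a coloring.* A lift has components $\chi_v:\Gamma_{\mathbb Q}\to D_v$ and $\rho_e:\Gamma_{\mathbb Q}\to D_e$. Restrict them to a decomposition group $\Gamma_5\cong\operatorname{Gal}(\overline{\mathbb Q}_5/\mathbb Q_5)$. Since $\mathbb Q_5(\sqrt2,\sqrt5)$ has degree four, there are $\sigma,\sigma'\in\Gamma_5$ whose images form a basis of $D_0$.

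The $2$-group $\rho_e(\Gamma_5)$ is the Galois group of a tamely ramified extension of $\mathbb Q_5$. It is therefore generated by two elements $\phi,t$ with $\phi t\phi^{-1}=t^5$. Since $t^4=1$, it is abelian. Now (6) gives, for every edge $uv$,

$$\det\begin{pmatrix}\chi_u(\sigma)&\chi_u(\sigma')\\ \chi_v(\sigma)&\chi_v(\sigma')\end{pmatrix}=1.$$

The two rows are thus nonzero and distinct. Hence $v\mapsto(\chi_v(\sigma),\chi_v(\sigma'))$ is a proper coloring of $J$ by the three nonzero vectors of $\mathbb F_2^2$. ∎

## 6 Conclusion and future work

A partition function has a model over its field of values exactly when the embedding problem (3) is solvable, and increasing the dimension never helps. This separates rigid from non-rigid targets in both machine models of [12].

By Theorems 1 and 3(a), deciding whether a rational model exists is computably equivalent to deciding the weak solvability of finite embedding problems over $\mathbb Q$. We have proved only a lower bound for this problem. We also have no criterion for models over $\mathbb Z$, where Proposition 4 shows that there are further obstructions.

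Our lower bounds do not apply to a BSS machine that can extract real roots of polynomials. We leave open whether such a machine can learn all real partition functions with a number of steps polynomial in $q$ and the size of the largest counterexample.

## A Remaining proofs

### A.1 Proof of Lemma 7

By Theorem 6 over $\overline K$, it suffices to show that every limit $\lim_{t\to0}\lambda(t)x(\iota,\rho)$ lies in $\mathcal O$. Write $U=\bigoplus U_i$, where $\lambda(t)$ acts on $U_i$ by $t^i$, and put $W^i=\rho(\bigoplus_{j\ge i}U_j)$. Existence of the limit implies

$$(\iota\otimes\iota)\beta\in\bigoplus_{i+j\ge0}U_i\otimes U_j,\tag{7}$$

$$g_d(W^{i_1},\dots,W^{i_d})=0\quad\text{whenever } d\le2q\text{ and }i_1+\dots+i_d>0.\tag{8}$$

Let $r$ be the largest index with $W^r=W$, and $s$ the largest with $W^s\ne0$. Then $r\le s$.

Choose a nonzero functional $\xi$ on $W$ that vanishes on $W^{r+1}$. Applying $\xi\rho\otimes\rho$ to (7) shows that $(\xi\otimes\mathrm{id})\beta\in W^{-r}$. This vector is nonzero because $\beta$ is nondegenerate. Hence $r\ge-s$.

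Suppose $s>0$, and take $0\ne w\in W^s$. For $k\le q-1$ we have $qs+kr>0$. So (8) gives $\varepsilon(w^qy_1\cdots y_k)=0$ for all $y_1,\dots,y_k\in W$. By interpolation, $\alpha(v)w(v)^q=0$ for every $v$, which contradicts $w\neq0$.

Thus $s\le0$, and $-s\le r\le s$ forces $r=s=0$. In particular, $\rho$ vanishes on $U_i$ for $i>0$. Applying $\xi\rho\otimes\mathrm{id}$ to (7), now for all $\xi\in W^*$, gives $\iota(W)\subseteq\bigoplus_{j\ge0}U_j$. Therefore $\lambda(t)\iota$ and $\rho\lambda(t)^{-1}$ have limits $\iota_0$ and $\rho_0$. They satisfy $\rho_0\iota_0=\mathrm{id}$, and the limit point is $x(\iota_0,\rho_0)\in\mathcal O$. ∎

### A.2 Proof of Proposition 4

Take $V=\{1,-1,0\}$, with vertex weights $\frac54,\frac14,\frac12$ in this order, and $\beta(u,v)=2uv$. This weighted graph is reduced and rigid. If $G$ has $i$ isolated vertices and $j$ vertices of positive even degree, then

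$$f(G)=2^{|E(G)|+i}\,(3/2)^j.$$

This is an integer because $j\le|E(G)|$.

Suppose $f$ has an edge model over $\mathbb Z$ of dimension $n$, and put $M=Bh_2$. Cycles and paths give

$$\operatorname{tr}M^k=3^k,\qquad h_1^TM^kBh_1=2\cdot3^k\qquad(k\ge1).$$

So $M$ has characteristic polynomial $T^{n-1}(T-3)$. The matrix $P=3^{-n}M^n$ is then a rank-one projection over $\mathbb Z_2$.

Let $x$ be a primitive vector spanning its image. Since $PB$ is symmetric, $PB=c\,xx^T$ with $c\in\mathbb Z_2$. From $3=\operatorname{tr}(PM)=c\,x^Th_2x$, we see that $c$ is a unit. But then $2=h_1^TPBh_1=c\,(x^Th_1)^2$ has even valuation, a contradiction. ∎

### A.3 Loops and parallel edges are inessential

Two edge models that agree on simple graphs agree on all graphs. Our statements about the existence of models therefore also hold if only simple graphs are considered.

To see this, let $G$ have the edges $u_jv_j$ for $j=1,\dots,m$. Let $G_k$ have vertex set $V(G)\times\mathbb Z/k$, with an edge from $(u_j,i)$ to $(v_j,i+j)$ for all $i$ and $j$. Then $G_1=G$, and $G_k$ is simple for $k>2m$.

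Cutting the edges that pass between consecutive copies of $V(G)$ gives a transfer matrix $T$, independent of $k$, such that the value of a model on $G_k$ is $\operatorname{tr}T^k$ for all $k\ge1$. The values for large $k$ determine the nonzero eigenvalues of $T$ with their multiplicities. They therefore determine $\operatorname{tr}T$. ∎

### A.4 The dimension bound in Theorem 2(c)

Without this bound, a learner can gain time by forcing large counterexamples.

If $b$ is a square, (2) is trivial to solve. Otherwise it has the solution $(\sqrt b,0)$ over the quadratic field $\mathbb Q(\sqrt b)$. Restricting scalars in Lemma 10(a) gives a rational algebra model of dimension $8$, with value $2f_{a,b}(G)$ on connected graphs $G$.

Let $S(t)=\prod_{i=1}^{\ell}(1-\gamma_it)$ be the Taylor polynomial of $\sqrt{1-t}$ of degree $\ell$. Taking logarithms gives $\sum_i\gamma_i^k=\frac12$ for $1\le k\le\ell$. The $\gamma_i$ are distinct, because $2(1-t)S'+S$ is a nonzero multiple of $t^\ell$. The weighted graph with vertex weights $\gamma_i$ and $\beta=I$ therefore has a rational algebra model on $\mathbb Q[t]/(S)$. Its value is $\frac12$ on every connected graph with at most $\ell$ vertices.

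The tensor product of these two models has dimension $8\ell$ and agrees with $f_{a,b}$ on all graphs with at most $\ell$ vertices. A learner can propose it for $\ell=1,2,4,\dots$, and each counterexample has more than $\ell$ vertices. Once $\ell\ge ab$, the learner has enough time to solve (2) by exhaustive search. ∎
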